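# Central limit theorems for Metropolis and Gibbs samplers with tame target densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study irreducible samplers built from Gibbs updates and random walk Metropolis updates, with proposal densities that are symmetric, bounded, light-tailed and bounded below near the origin. The target is any density on ℝᵈ definable in an o-minimal structure. We prove integral tests for the central limit theorem that require no drift condition and hold for every scan. When all updates are Metropolis, every function with more than two moments has a central limit theorem if and only if the distance from the origin and the time needed to move every variable have finite moments of all orders. Every square-integrable function has one if and only if these two quantities have exponential moments.

---

Chan and Geyer (1994), discussing Tierney (1994), ask whether a central limit theorem (CLT) can be expected for the samplers used in practice. They distinguish three conclusions. The first is a CLT for every square-integrable function, which holds when $I-T$ is invertible, $T$ being the transition operator. The second is a CLT for every function with $2+\varepsilon$ moments, which they deduce from geometric ergodicity. The third is a CLT for one given function. They find the first hard to prove or refute, and they reach the other two through drift conditions, which must be found afresh for each problem. In connection with Harris recurrence they also suggest that samplers a computer can run should be free of pathology. We apply this suggestion to the CLT.

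We assume that the density $h$ of the target $\pi$ is *tame*, that is, definable in an o-minimal structure. This covers every density computed by a loop-free program using real arithmetic, comparisons, exp and log. For the irreducible samplers specified below, we show that $f$ has a CLT whenever

$$\int (f-\pi f)^2\,\big[(1+|x|^2)K(x)\big]^{1+\varepsilon}\,d\pi<\infty\quad\text{for some }\varepsilon>0. \tag{1}$$

Here $K=w^{-2}$ for a Gibbs sampler and $K=w^{-3}$ for variable-at-a-time Metropolis, where $w(x)\le1$ is the distance from $x$ within which $h$ stays at least $h(x)/2$. For Metropolis on all variables at once, $K$ is the reciprocal of the acceptance probability. In none of the three cases can the power of $1+|x|^2$ or of $K$ be taken below 1. For Metropolis samplers we also determine exactly when each of the first two conclusions holds (Theorems 10 and 11).

The general drift results for these samplers restrict the shape of the target far from the origin [Roberts and Tweedie (1996), Jarner and Hansen (2000), Fort, Moulines, Roberts and Rosenthal (2003), Jarner and Roberts (2007)]. The functional analytic results start from log-concavity [Secchi and Zanella (2025)] or from an inequality already known for a related chain [Deligiannidis and Lee (2018), Andrieu, Lee, Power and Wang (2022)]. Heavy tails and long runs of rejections are known obstructions to fast convergence [Jarner and Tweedie (2003), Roberts (1999)]. Our theorems say that for Metropolis samplers of a tame target, heavy tails and stuck variables are the only obstructions. An example shows that this fails for real analytic targets.

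**Samplers.** Divide the coordinates of ℝᵈ into $m$ blocks. The update $T_j$ of block $j$ is either the Gibbs update or a Metropolis update. The latter adds to the block an increment with density $q_j$ and accepts the move from $x$ to $y$ with probability $\min\{1,h(y)/h(x)\}$. Throughout, $q_j$ is symmetric and bounded, has an exponential moment, and is bounded away from zero when all coordinates of the increment are at most $2\delta_0$ in absolute value, for some fixed $\delta_0\in(0,1]$. Let $\gamma$ be the size of the largest block updated by Metropolis, with $\gamma=0$ if there is none.

A *scan* is a convex combination $T$ of finitely many products of the $T_j$, in which every $T_j$ appears. Fixed order, random, random sequence and palindromic scans are included.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L_0^2(\pi)$ for the functions with mean zero. Integrals with no measure shown are Lebesgue integrals, $|S|$ is volume, and $g_S$ is the Lebesgue average of $g$ over $S$. Put

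$$\mathcal E_j(g)=(g,(I-T_j)g)=\int\Gamma_j,\qquad \mathcal E=\sum_j\mathcal E_j,\qquad \Gamma=\sum_j\Gamma_j,\qquad \Gamma(S)=\int_S\Gamma.$$

Here $\Gamma_j=(g-T_jg)^2h$ for a Gibbs update, and for a Metropolis update

$$\Gamma_j(x)=\tfrac12\int[g(x+z)-g(x)]^2\min\{h(x),h(x+z)\}\,q_j(z)\,dz.$$

Let $a_j(x)$ be the acceptance probability at $x$, equal to 1 for a Gibbs update. If $F$ does not depend on block $j$, then

$$\mathcal E_j(g)=\mathcal E_j(g-F)\le2\int a_j(g-F)^2\,d\pi. \tag{2}$$

We assume throughout that the sampler is *irreducible*, in the weak sense that $\mathcal E(g)=0$ only for $\pi$-almost everywhere constant $g$. This holds if some scan is $\pi$-irreducible, or if $h$ is positive and continuous.

Let $S_n(f)=\sum_{k=0}^{n-1}f(X_k)$. We say that $f$ *has a CLT* if $S_n(f-\pi f)/\sqrt n$ has a centered normal limit law for the stationary chain. For a Harris recurrent chain the same limit then holds from any start. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $g$.

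We first reduce the CLT to an inequality that does not involve the scan. Related comparisons of spectral gaps are given by Chlebicka, Łatuszyński and Miasojedow (2023) and Kwon, Jones and Qin (2026).

LEMMA 1. *For every scan,*

$$c\,\mathcal E(g)\le\|g\|^2-\|Tg\|^2\le2(g,(I-T)g),\qquad |(g,(I-T)u)|\le C\sqrt{\mathcal E(g)\mathcal E(u)}. \tag{3}$$

PROOF. For a Metropolis update, put $g_t=g1_{\{h>t\}}$. The Fourier transform of $q_j$ is bounded below by $-\lambda$ for some $0\le\lambda<1$. Dropping the rejection term gives

$$(g,T_jg)\ge\int_0^\infty\!\!\iint g_t(x)g_t(x+z)q_j(z)\,dz\,dx\,dt\ge-\lambda\|g\|^2.$$

A Gibbs update is a projection. So in both cases $\|g\|^2-\|T_jg\|^2\ge c\,\mathcal E_j(g)$. Also $\|(I-T_j)g\|^2\le2\mathcal E_j(g)$.

Let $g_0=g$ and $g_k=T_{j_k}g_{k-1}$ be the successive images under a product of updates. The total loss of squared norm bounds, up to a constant, every $\mathcal E_{j_k}(g_{k-1})$. Hence it bounds every $\|g_k-g\|^2$, and therefore every $\mathcal E_{j_k}(g)$. Convexity of the squared norm gives the first inequality. The second follows by expanding $\|(I-T)g\|^2\ge0$.

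Finally, $I-T$ is a linear combination of nonempty products of the operators $I-T_j$. For a single factor use Cauchy–Schwarz for $\mathcal E_j$. For several factors apply the outer two to $g$ and $u$. □

For reversible chains the sufficiency in the next lemma is due to Kipnis and Varadhan (1986). The necessity of their condition for a CLT, left open by Chan and Geyer, is due to Brown, Rosenthal and Zhou (2026). We need both for all scans. The first half of the proof is the sector condition argument of Varadhan (1995).

LEMMA 2. *Under any scan, $f\in L_0^2(\pi)$ has a CLT if and only if*

$$(f,g)^2\le C\,\mathcal E(g)\quad\text{for all bounded }g. \tag{4}$$

*The variance in the CLT is then $\lim n^{-1}\operatorname{var}S_n(f)$.*

PROOF. Let $\|f\|_*^2$ be the best constant in (4), and suppose it is finite. Solve $u/n+(I-T)u=f$. Pairing with $u$ and using (3) gives $\|u\|^2/n+\mathcal E(u)\le C\|f\|_*^2$. Now

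$$S_n(f)=\sum_{k=1}^n[u(X_k)-Tu(X_{k-1})]+u(X_0)-u(X_n)+S_n(u)/n.$$

The martingale differences have variance at most $C\mathcal E(u)$, so $ES_n(f)^2\le Cn\|f\|_*^2$.

By (3), the Lax–Milgram theorem applies in the completion of $L_0^2(\pi)$ under $\sqrt{\mathcal E}$. It gives $u_k\in L_0^2(\pi)$ with $\|f-(I-T)u_k\|_*\to0$. Each $(I-T)u_k$ has a CLT with convergence of variances [Gordin and Lifšic (1978)]. The variance bound, applied to $f-(I-T)u_k$, passes both properties to $f$.

Conversely, suppose $f$ has a CLT. For $0<r<1$ put $\theta=s\sqrt{1-r}$ and

$$u(x)=(1-r)\sum_{n\ge0}r^nE_x e^{i\theta S_n(f)}.$$

By tightness of $S_n(f)/\sqrt n$, we can fix $s>0$ so that $|\pi u|\ge1/2$ for all $r$. We have $|u|\le1$ and $u=1-r+re^{i\theta f}Tu$. Thus $\|u\|-\|Tu\|\le1-r$, and (3), applied to real and imaginary parts, gives $\mathcal E(u)\le C(1-r)$. Along a sequence $r\uparrow1$, both $u$ and $Tu$ therefore converge weakly to a constant of modulus at least $1/2$. Pair the identity

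$$(e^{i\theta f}-1)Tu=(I-T)u-(1-r)(1-e^{i\theta f}Tu)$$

with a bounded $g$, divide by $\theta$, and pass to the limit. By (3), $|(f,g)|/2\le Cs^{-1}\sqrt{\mathcal E(g)}$. □

Let $2\le p\le\infty$ have conjugate exponent $p'$. By the uniform boundedness principle, every $f\in L^p(\pi)$ has a CLT if and only if

$$\|g-\pi g\|_{p'}^2\le C\,\mathcal E(g)\quad\text{for all bounded }g. \tag{5}$$

Write $Q(x,\delta)=x+[-\delta,\delta]^d$, and $[H]_\delta(x)$ for the infimum of a function $H$ over this cube. Suppose $h$ is bounded away from zero on a cube $Q_0$ of half-side at most $\delta_0$, as every tame density is. Call $g$ *normalized* if it is a bounded Borel function with $g_{Q_0}=0$. It is enough to check (4) for such $g$.

LEMMA 3. *For $\delta\le\delta_0$ and $Q=Q(x,\delta)$,*

$$[h]_\delta(x)\int_Q(g-g_Q)^2\le C\delta^{-\gamma}\,\Gamma(Q). \tag{6}$$

*Suppose $S\subset\{h>0\}$ has finite positive volume and $\int_S(g-g_S)^2\le C\mathcal E(g)$ for all bounded $g$. Then $\int_Sg^2\le C_S\,\mathcal E(g)$ for normalized $g$.*

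PROOF. By the Efron–Stein inequality, the integral in (6) is at most $\sum_j\int_Q(g-\bar g_j)^2$, where $\bar g_j$ averages over block $j$ within $Q$. For a Gibbs update, replacing $\bar g_j$ by $T_jg$ can only increase the term. For a Metropolis update, write the variance as half the mean squared difference and use the lower bound on $q_j$. This proves (6).

Choose subsets of $Q_0$ and $S$ of positive volume on which $h$ is bounded. By irreducibility there is an $n$ such that the stationary uniform random scan has positive probability of being in the first at time 0 and in the second at time $n$. Integrate

$$g_S^2\le3g(X_0)^2+3[g(X_n)-g(X_0)]^2+3[g(X_n)-g_S]^2$$

over this event. The middle term contributes at most $Cn^2\mathcal E(g)$. The others are controlled by (6) and the hypothesis. □

**Tame densities.** An o-minimal structure is a class of subsets of the spaces ℝⁿ, called *definable*, with two properties. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of ℝ are finite unions of points and intervals. A map is definable if its graph is, and a family is definable if it is definable jointly with its parameter. Wilkie (1996) showed that exp is definable in such a structure.

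Fix a structure in which $h$ is definable. We use five facts. For the first four see van den Dries (1998), Chapters 3 and 6–9.

(a) Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.

(b) A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In a definable family of subsets of ℝ, the number of components is bounded. Hence, within a definable family of maps $u$ on subsets of ℝ, we have $\int|u'|\le C\sup|u|$.

(c) A definable map on an open set is $C^1$ off a closed null set. If $\varphi_b(u)$ is definable, locally bounded and continuous in $u$, then the parameter set splits into finitely many path-connected definable cells, over each of which $\varphi$ is jointly continuous.

(d) For a definable family of sets, the relation of lying in the same connected component is definable. Related points are joined within the set by a definable family of continuous paths.

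(e) Up to a null set, each member of a definable family of bounded sets is a disjoint union of boundedly many pieces. After an orthogonal change of coordinates, each piece has the form $\{(y,z):y\in D,\ \alpha(y)<z<\beta(y)\}$. Here $D$ is open, $\alpha$ and $\beta$ are $C^1$ with uniformly bounded gradients, and everything depends definably on the parameter [Kurdyka and Parusiński (2006), Proposition 1.4].

LEMMA 4. *Let $(Y_v)$ be a definable family of subsets of the ball $|x|\le1/2$. There are finitely many definable families of injective $C^1$ maps $\varphi:(0,1)^d\to Y_v$, each indexed by a definable set of pairs $(v,\ell)$ with $\ell\in(0,1]^d$, such that*

$$\|D\varphi\|\le C,\qquad \ell_1\cdots\ell_d\le|\det D\varphi|\le2^d\ell_1\cdots\ell_d.$$

*For $0<\eta<1$, the maps whose $\ell_i$ are all powers of 2 not less than $\eta$ cover $Y_v$ except for volume $C\eta$. There are at most $C\log^d(2/\eta)$ of these for each $v$.*

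PROOF. Use induction on $d$, the case $d=0$ being trivial. Consider one piece from (e). Apply the induction hypothesis to the family $\{y\in D:\ell_d\le\beta(y)-\alpha(y)<2\ell_d\}$. For each resulting map $\psi$, put

$$\varphi(u,s)=\big(\psi(u),\,(1-s)\alpha(\psi(u))+s\beta(\psi(u))\big).$$

The derivative is bounded, and the determinant is $(\beta-\alpha)\det D\psi$. The part of the piece where $\beta-\alpha<2\eta$ has volume at most $C\eta$. Each remaining dyadic $\ell_d$ leaves uncovered at most $C\ell_d\eta$, and these amounts sum to at most $C\eta$. □

The next theorem is the main step. Its closest predecessor is the Poincaré inequality of Valette and Valette (2021) for bounded connected subanalytic domains. Like their proof, and like the canonical paths of Diaconis and Stroock (1991), it moves mass along paths and bounds the congestion. We need to allow weights and unbounded supports, uniformly in a parameter.

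THEOREM 5. *Let $H_\delta\ge0$, $0<\delta\le1$, be a definable family of functions, nonincreasing in $\delta$, with $\int H_\delta\le1$. There are $c_0\in(0,1)$ and a bounded open set $B$, on which $H_{c_0}$ is bounded away from zero, such that*

$$\int_{|x|\le R}G^2\,[H_\delta]_\sigma\le C\log^{d+1}(R/\sigma)\Big\{R^2\int|\nabla G|^2H_{c_0\delta}+\int_BG^2\Big\} \tag{7}$$

*for all $G\in C^1(\mathbb R^d)$, $R\ge2$ and $\delta,\sigma\in(0,1]$.*

PROOF. Apply Lemma 4, with rescaling, to the sets

$$Y(R,\delta,t)=\{x:|x|\le R,\ H_\delta(x)>t\},\qquad R\ge1,\ t>0.$$

Call the index $b$ of a resulting map a *box*. It records $R_b$, $\delta_b$, $t_b$ and $J_b=(2R_b)^d\ell_1\cdots\ell_d$. The map $\varphi_b$ has derivative bounded by $CR_b$ and Jacobian between $J_b$ and $2^dJ_b$. Since $t_bJ_b\le\int H_{\delta_b}\le1$, the continuous map

$$F(b)=\big(1/R_b,\ \delta_b,\ t_bJ_b,\ \min(t_b,1),\ \min(J_b,1)\big)$$

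takes values in $(0,1]^5$. Split the boxes into cells as in (c), and choose a box $b_*$ in each cell. Let $B$ be the union of the images of the chosen boxes.

*Paths of boxes.* We claim that for some $c_0>0$ every box $b$ is joined to $b_*$, within its cell, by a path on which $F\ge c_0F(b)$ in every coordinate.

Otherwise, by (a) and (d), some cell contains a definable curve $\beta(s)$, $0<s<1$, such that the claim with constant $s$ fails for $\beta(s)$. By (b), on some interval $(0,s_0]$ the curve is continuous and each $F_i\circ\beta$ is monotone. Join $\beta(s_0)$ to $b_*$ by a path, and let $s_1>0$ be the least value of the $F_i$ on it. For $s\le\min(s_0,s_1)$, follow $\beta$ from $s$ to $s_0$ and then follow this path. All along the way,

$$F_i\ge\min\{F_i(\beta(s)),s_1\}\ge sF_i(\beta(s)),$$

a contradiction. By (d), the paths $b(s)$, $0\le s\le1$, may be taken to form a definable family. Decrease $c_0$ so that $c_0<\delta_{b_*}$ for every $b_*$. Then $H_{c_0}$ is bounded away from zero on $B$.

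*Congestion.* Fix a box $b$ with parameters $R,\delta,t$. Write $\varphi_s=\varphi_{b(s)}$ and $H=H_{c_0\delta}$. Each curve $s\mapsto\varphi_s(u)$ is continuous and lies in the ball of radius $R/c_0$. By (b) it has length at most $CR$, so

$$[G(\varphi_0(u))-G(\varphi_1(u))]^2\le CR\int_0^1|\nabla G(\varphi_s(u))|^2\,|\partial_s\varphi_s(u)|\,ds.$$

Off a closed null set, $(s,u)\mapsto(s,\varphi_s(u))$ is a diffeomorphism onto its image. Write its inverse as $(s,x)\mapsto(s,u_x(s))$. Differentiating $\varphi_s(u_x(s))=x$ gives $|\partial_s\varphi_s|\le CR|u_x'(s)|$. The maps $u_x$ take values in the unit cube, so (b) gives $\int|u_x'|\le C$, uniformly in $x$ and $b$.

If $x$ is in the image of $\varphi_s$, then $H(x)\ge t_{b(s)}\ge c_0\min(t,1)$. The third and fifth coordinates of $F$ show that $tJ_b/J_{b(s)}$ is at most $CH(x)$ and at most $CtR^d$. Integrating over $u$ and changing variables, we obtain

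$$t\int_{\operatorname{im}\varphi_b}G^2\le CR^2\int|\nabla G|^2\,\Theta_t+CtJ_b\int_BG^2, \tag{8}$$

where $\Theta_t=\min(H,tR^d)\,1\{H\ge c_0\min(t,1)\}$.

*Summation.* Put $\Lambda=\log(R/\sigma)$ and $Y_t=Y(R+\sqrt d,\delta,t)$. Let $t$ run over the powers of 2 not exceeding $\sigma^{-d}$. By Lemma 4, at most $C\Lambda^d$ boxes cover a set $Y_t'\subset Y_t$ with $|Y_t\setminus Y_t'|\le\sigma^d/2$.

We have $\sum_t\Theta_t\le C\Lambda H$. Indeed, the terms with $tR^d\le H$ form a geometric series, and at most $C\Lambda$ other terms are nonzero. Also $J_b\le|Y_t|$ and $\sum_tt|Y_t|\le2$. Thus (8) bounds $\sum_tt\int_{Y_t'}G^2$ by the right side of (7).

A cube $Q=Q(x,\sigma/2)$ contained in $Y_t$ is at least half covered by $Y_t'$. The ordinary Poincaré inequality therefore gives

$$\int_QG^2\le4\int_{Q\cap Y_t'}G^2+C\int_Q|\nabla G|^2.$$

Integrating over the centers of these cubes yields

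$$\int_{\{y:\,Q(y,\sigma)\subset Y_t\}}G^2\le4\int_{Y_t'}G^2+C\int_{Y_t}|\nabla G|^2.$$

The set on the left contains every $y$ with $|y|\le R$ and $[H_\delta]_\sigma(y)>t$. Since $[H_\delta]_\sigma\le\sigma^{-d}$, multiplying by $t$ and summing proves (7). □

**Central limit theorems.** Define the *width* of the target at $x$ by

$$w(x)=\sup\{\delta\in[0,1]:[h]_\delta(x)\ge h(x)/2\}.$$

For tame $h$ it is positive $\pi$-almost everywhere, by (c).

THEOREM 6. *Let $h$ be tame and the sampler irreducible. If $f\in L^1(\pi)$ satisfies (1) with $K=w^{-2-\gamma}$, then $f$ has a CLT under every scan.*

PROOF. Let $g$ be normalized, and let $V_\rho(x)$ be its variance under the uniform distribution on $Q(x,\rho)$. Integrating (6) gives $\int V_\rho[h]_\rho\le C\rho^{-\gamma}\mathcal E(g)$ for $\rho\le\delta_0$.

We apply Theorem 5 to $H_\delta=[h]_\delta$, with $\sigma=\delta\le\delta_0$. Put $\rho=c_0\delta$. Let $G$ be the convolution of $g$ with a fixed smooth probability density, rescaled to be supported in $Q(0,\rho/4)$. Then $|\nabla G|^2\le C\rho^{-2}V_\rho$. For $y\in Q(x,\rho/4)$ we have $[h]_\rho(x)\le[h]_{\rho/2}(y)$ and

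$$[g(x)-G(x)]^2\le2[g(x)-g_{Q(y,\rho/2)}]^2+CV_{\rho/2}(y).$$

Averaging over $y$ and integrating over $x$, we get

$$\int|\nabla G|^2[h]_\rho+\rho^{-2}\int(g-G)^2[h]_\rho\le C\rho^{-2-\gamma}\mathcal E(g).$$

The set $B$ is covered by finitely many small cubes on which $h$ is bounded away from zero. So $\int_Bg^2\le C\mathcal E(g)$ by Lemma 3. On $B$, $[h]_\rho$ is bounded away from zero uniformly in $\delta$, and hence $\int_BG^2\le C\rho^{-\gamma}\mathcal E(g)$.

Now use (7), noting that $[H_\delta]_\delta=[h]_{2\delta}$. After renaming $\delta$ and using monotonicity, we have for all $R\ge2$ and $0<\delta\le1$

$$\int_{|x|\le R}g^2[h]_\delta\le CR^2\delta^{-2-\gamma}\log^{d+1}(R/\delta)\,\mathcal E(g). \tag{9}$$

Where $w>\delta$ we have $h\le2[h]_\delta$. Let $W=[(1+|x|^2)K]^{1+\varepsilon}$. Summing (9) over dyadic ranges of $|x|$ and $w$ gives $\int g^2W^{-1}d\pi\le C\mathcal E(g)$, since the extra power $\varepsilon$ absorbs the logarithms. Cauchy–Schwarz now gives (4) for $f-\pi f$. □

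Suppose there is a single Metropolis block, with acceptance probability $a$. By (2) and Lemma 2, a square-integrable $f$ can have a CLT only if $\int(f-\pi f)^2a^{-1}d\pi<\infty$. This is a form of the obstruction found by Roberts (1999). The next theorem is its converse, apart from the factor $1+|x|^2$ and the $\varepsilon$. The density may be unbounded or discontinuous.

THEOREM 7. *Let $h$ be tame, and let the sampler be an irreducible Metropolis update of all variables at once. If $f\in L^1(\pi)$ satisfies (1) with $K=1/a$, then $f$ has a CLT.*

PROOF. Put $r=\delta_0/4$ and apply Lemma 4 to the sets $Q(y,r/2)\cap\{h>\lambda\}$. Each box has a level $\lambda$ and a number $J$, and its image has volume between $J$ and $2^dJ$. Taking $\eta=cv$ shows that one of these sets with volume $v>0$ has a box with $J\ge cv/\log^d(2/v)$.

Let $H_\delta(x)$ be the supremum of $\lambda J$ over boxes with $J\ge\delta$ and image in $Q(x,2r)$, or zero if there are none. This family satisfies the hypotheses of Theorem 5, because $H_\delta(x)\le\pi(Q(x,2r))$.

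*Smoothing.* Fix a normalized $g$ and $\delta\le1$, and put $\beta=c_0\delta$. For $z\in r\mathbb Z^d$ let $\mu_z=\sup_{Q(z,r)}H_\beta$. If $\mu_z>0$, choose a box with $J\ge\beta$, $\lambda J\ge\mu_z/2$ and image $S_z\subset Q(z,3r)$, and put $g_z=g_{S_z}$. Otherwise put $g_z=0$. Let $G=\sum_z\chi_zg_z$, where the $\chi_z\ge0$ are translates of one smooth function, are supported in $Q(z,r)$, and sum to 1. Considering only moves into $S_z$ gives

$$\min\{\beta h(y),\mu_z\}\,[g(y)-g_z]^2\le C\,\Gamma(y),\qquad y\in Q(z,5r). \tag{10}$$

Suppose $x\in Q(z,r)\cap Q(z',r)$ and $0<\mu_{z'}\le\mu_z$. Integrating (10) over $S_{z'}$ gives $\beta\mu_{z'}(g_z-g_{z'})^2\le C\Gamma(Q(x,4r))$. As $H_\beta(x)\le\mu_{z'}$, it follows that $\int|\nabla G|^2H_\beta\le C\beta^{-1}\mathcal E(g)$.

For $x\in B$, the cube $Q(x,2r)$ contains a set $S$ of volume at least $c_0$ on which $h\ge c$, and $\mu_z\ge c$ whenever $\chi_z(x)>0$. All these sets $S$ lie in one bounded part of $\{h\ge c\}$. Divide that part into finitely many pieces of diameter at most $\delta_0$. Each nonnull piece satisfies the hypothesis of Lemma 3, so $\int_Sg^2\le C\mathcal E(g)$. Integrating (10) over $S$ now gives $G(x)^2\le C\beta^{-1}\mathcal E(g)$. Theorem 5 therefore yields

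$$\int_{|x|\le R}G^2[H_\delta]_r\le C\delta^{-1}R^2\log^{d+1}(R)\,\mathcal E(g). \tag{11}$$

*Return to $g$.* Fix $0<\alpha\le1$ and let $A=\{h>0,\ \alpha\le a<2\alpha\}$. Write $\lesssim$ for inequality up to a constant times a fixed power of $\log(2/\alpha)$. Tile ℝᵈ by cubes of side $r$.

For two points of $A$ in one tile $Z$, at least one of the two moves between them is always accepted. Hence $c|A\cap Z|^2\le\int_{A\cap Z}a$, and so $|A\cap Z|\le C\alpha$.

The proposal has an exponential moment. So for each $x\in A$ there is a tile $Z'$, within distance $C\log(2/\alpha)$, into which $x$ makes an accepted move with probability $\gtrsim\alpha$. Partition $A$ into sets $A'$ according to the tile $Z$ containing $x$ and the tile $Z'$. Each tile occurs in $\lesssim1$ pairs.

For one such $A'$ let $s=\sup_{A'}h$, which is finite because $ah$ is bounded. With $v(u)=|Z'\cap\{h>us\}|\le1$,

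$$\alpha\lesssim\int_{Z'}\min(1,h/s)=\int_0^1v(u)\,du.$$

If $M=\sup_{0<u<1}uv(u)$, the last integral is at most $M(1+\log(1/M))$. Thus $uv(u)\gtrsim\alpha$ for some $u$, and $Z'$ contains a box of level $us$ with $uJ\gtrsim\alpha$. Consequently there is a $\delta\gtrsim\alpha$, the same for all $A'$, such that $[H_\delta]_r\ge\delta s$ on $Z'$. Use this $\delta$ to define $G$.

Let $p\in Z'$. Whenever $\chi_z(p)>0$ we have $\mu_z\ge\beta s$, so (10) gives

$$\beta\int_{Z'}\min(h,s)\,[g-G(p)]^2\le C\,\Gamma(Z').$$

Comparing $g(x)$ with $G(p)$ through an accepted move into $Z'$, we find

$$\alpha\int_{A'}[g-G(p)]^2d\pi\lesssim\Gamma(Z)+|A'|\int_{Z'}\min(h,s)\,[g-G(p)]^2\lesssim\Gamma(Z)+\Gamma(Z').$$

Also $\pi(A')\le C\alpha s\lesssim[H_\delta]_r(p)$. Average over $p$, sum over the sets $A'$, and apply (11) with radius $R+C\log(2/\alpha)$. The result is

$$\int_{A\cap\{|x|\le R\}}g^2\,d\pi\lesssim\alpha^{-1}R^2\log^{d+1}(R)\,\mathcal E(g).$$

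Sum over dyadic $R$ and $\alpha$, and finish as in Theorem 6. □

**Necessary and sufficient conditions.** In this section all updates are Metropolis, with any division into blocks. Let $X_n$ be the stationary chain that picks a block uniformly at random at each step, and let $\tau$ be the first time by which every block has moved. This definition of $\tau$ is used whichever scan is under study.

Chan and Geyer prove Harris recurrence by showing that every variable eventually moves, and Roberts and Rosenthal (2006) isolate this as a criterion. The moments of the same time govern the CLT.

THEOREM 8. *Let $h$ be tame and the Metropolis sampler irreducible. If $f\in L^1(\pi)$ and*

$$E\big[(f(X_0)-\pi f)^2(1+|X_0|)^{2+\varepsilon}\,\tau^{10d^2}\big]<\infty$$

*for some $\varepsilon>0$, then $f$ has a CLT under every scan.*

PROOF. On $\{\tau\le n\}$, the state $X_n$ consists of the last accepted proposal for each block. There are at most $n^m$ choices for the times of these proposals, and each proposal has a bounded conditional density given the past. By reversibility, the law of $(X_0,X_n)$ on this event is symmetric. Hence it has density at most $Cn^m\min\{h(x),h(y)\}$.

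We also need a volume bound. Erode $\{h>t\}$ by the interval $[-\delta,\delta]$ in one coordinate after another. By (b), each step removes length at most $C\delta$ from every line in that direction. So the set $\{h>t,\ [h]_\delta<t\}$ has volume at most $C\delta L^{d-1}$ in any ball of radius $L$, uniformly in $t$.

Let $A_n=\{x:P_x(\tau\le n)\ge1/2\}$. Choose in turn $L=Cn$, $\eta=cn^{-m-d}$ and $\delta=cn^{1-m-d}$. With suitable constants, for $\pi$-almost every $x$ each of the following events has $P_x$-probability at most $1/12$:

- $|X_n-x|>L$;
- $\tau\le n$, $|X_n-x|\le L$ and $h(X_n)\le\eta h(x)$;
- $\tau\le n$, $|X_n-x|\le L$ and $[h]_\delta(X_n)<\eta h(x)<h(X_n)$.

Thus from almost every $x\in A_n$ there is probability at least $1/4$ that $\tau\le n$, $|X_n-x|\le L$ and $[h]_\delta(X_n)\ge\eta h(x)$. Integrate the inequality $g(X_0)^2\le2[g(X_n)-g(X_0)]^2+2g(X_n)^2$ over this event. For $R\le\infty$ we obtain

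$$\int_{A_n\cap\{|x|\le R\}}g^2d\pi\le Cn^2\mathcal E(g)+Cn^{2(m+d)}\int_{|y|\le R+L}g^2[h]_\delta. \tag{12}$$

For normalized $g$ and $2\le R<\infty$, (9) bounds this by $CR^2n^\kappa\log^{d+1}(Rn)\,\mathcal E(g)$, where

$$\kappa=2(m+d)+2+(m+d-1)(2+\gamma)\le9d^2.$$

Let $n(x)$ be the least $n$ with $x\in A_n$. It is finite almost surely by the ergodic theorem. Dyadic summation gives

$$\int g^2(1+|x|)^{-2-\varepsilon}\,n(x)^{-10d^2}d\pi\le C\mathcal E(g).$$

Since $P_x(\tau\ge n(x))\ge1/2$, the hypothesis and Cauchy–Schwarz give (4). □

The converse bounds do not need tameness. They use standard test functions and the Nash iteration, as in Liggett (1991).

LEMMA 9. *Suppose every function in $L^p(\pi)$ has a CLT under some scan of an irreducible Metropolis sampler. If $2<p\le\infty$, put $r=2p/(p-2)$, with $r=2$ for $p=\infty$. Then $E|X_0|^r<\infty$ and $P(\tau>n)=O(n^{-r/2})$. If $p=2$, then $|X_0|$ and $\tau$ have exponential moments.*

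PROOF. Let $\rho=\min(1+|x|,R)$. For $p>2$ take $g=\rho^{1+r/2}$, so that $g^{p'}=\rho^r$ and $\mathcal E(g)\le C\pi(\rho^r)$. On a fixed ball of probability at least $1/2$, $g$ is bounded uniformly in $R$. Hence $\|g\|_{p'}\le C+C\|g-\pi g\|_{p'}$, and (5) gives

$$\pi(\rho^r)^{2/p'}\le C+C\pi(\rho^r).$$

Since $2/p'>1$, this bounds $\pi(\rho^r)$ uniformly in $R$. For $p=2$ take $g=e^{\theta\rho}$. The same argument gives $\|g\|^2\le C+C\theta^2\|g\|^2$ for small $\theta$, and so an exponential moment.

Let $\tau_j$ be the first time block $j$ moves, and let $N_j$ be the transition operator of $X_n$ killed at that time. It is self-adjoint, and

$$m\,(g,(I-N_j)g)=\sum_{i\ne j}\mathcal E_i(g)+\int a_jg^2d\pi.$$

By (2) this form dominates $\mathcal E(g)/2$. Also $\pi a_j>0$ and $|\pi g|\,\pi a_j\le|\pi(a_jg)|+\|g-\pi g\|_1$. Therefore (5) gives $\|g\|_{p'}^2\le C(g,(I-N_j)g)$.

Take $g=N_j^n1$, which lies between 0 and 1, and put $y_n=\|g\|^2=P(\tau_j>2n)$. The form equals $P(\tau_j=2n+1)$, so

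$$y_n^{2/p'}\le C(y_n-y_{n+1}). \tag{13}$$

This forces $y_n=O(n^{-r/2})$ if $p>2$, and geometric decay if $p=2$. Finally, $\tau=\max_j\tau_j$. □

THEOREM 10. *For a tame target and any scan of an irreducible Metropolis sampler, the following are equivalent:*

(i) *every function in $\bigcup_{p>2}L^p(\pi)$ has a CLT;*

(ii) *$|X_0|$ and $\tau$ have finite moments of all orders;*

(iii) *the strong mixing coefficients of the scan decay faster than every power of $n$.*

PROOF. Lemma 9 shows that (i) implies (ii). Theorem 8 and Hölder's inequality give the converse.

Assume (i), and put $y_n=\|T^n(1_A-\pi(A))\|^2$. By (3) and (5), inequality (13) holds for every $p>2$, with a constant independent of the set $A$. This gives (iii). The implication from (iii) to (i) is Theorem 18.5.3 of Ibragimov and Linnik (1971). □

The same two results locate the threshold for heavy tails. If $h$ is tame and $\tau$ has all moments, then a moment of the target of order $2p/(p-2)$ is necessary for a CLT on all of $L^p(\pi)$, $p>2$, and any higher moment is sufficient.

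THEOREM 11. *For a tame target and any scan of an irreducible Metropolis sampler, the following are equivalent:*

(i) *every function in $L^2(\pi)$ has a CLT;*

(ii) *$|X_0|$ and $\tau$ have exponential moments;*

(iii) *$\|T\|<1$ on $L_0^2(\pi)$;*

(iv) *$I-T$ is invertible on $L_0^2(\pi)$.*

PROOF. Clearly (iii) implies (iv), which implies (i) by Gordin and Lifšic (1978). By Lemma 9, (i) implies (ii). Assume (ii). By (3), it is enough to prove $\|g\|^2\le C\mathcal E(g)$ for normalized $g$.

There is a $\lambda<1$ with $P(\tau_j>n)\le C\lambda^n$ for all $j$. For bounded $u$ we then have $(u,N_j^{2n}u)\le C\|u\|_\infty^2\lambda^{2n}$, so $\|N_j\|\le\lambda$ by the spectral theorem. Using $s^2\le2|st|+(s-t)^2$ with $s=g(X_0)$ and $t=g(X_n)$ gives

$$\int_{A_n^c}g^2d\pi\le2E[g(X_0)^2;\tau>n]\le4m\lambda^n\|g\|^2+Cn^2\mathcal E(g).$$

Fix $n$ large and add (12). For some fixed $\delta\le\delta_0$ we get $\|g\|^2\le C\mathcal E(g)+C\int g^2[h]_\delta$. It remains to bound the last integral.

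By (ii), $[h]_\delta(x)\le Ce^{-\theta|x|}$ for some $\theta>0$. Fix $L\ge1$. We claim that for every sufficiently distant $x$ with $[h]_\delta(x)>0$ there is a $y$ such that

$$|y-x|\le2L,\qquad[h]_\delta(y)\ge\tfrac12e^{\theta L}[h]_\delta(x),\qquad[h]_{\delta/2}\ge[h]_\delta(x)\ \text{ on the segment }[x,y]. \tag{14}$$

The exceptional points form a definable set. If it is unbounded, it contains a definable curve $x(s)$ with $|x(s)|=s$ for large $s$. By (b) and l'Hôpital's rule, $x'(s)$ converges to a unit vector. So the arc over $[s-L,s]$ approaches its chord uniformly. The positive function $H(s)=[h]_\delta(x(s))$ is eventually nonincreasing. The ratio $H(s-L)/H(s)$ is definable, so it has a limit, possibly infinite. The bound $H(s)\le Ce^{-\theta s}$ forces this limit to be at least $e^{\theta L}$. Thus $y=x(s-L)$ satisfies (14) for large $s$, a contradiction.

Tile ℝᵈ by closed cubes $Z$ of side $\delta/2$. Put $t_Z=\sup_Z[h]_\delta$ and $\Sigma=\sum_Zt_Z\int_Zg^2$. On $Z$ we have $[h]_\delta\le t_Z\le[h]_{\delta/2}$, so $\int g^2[h]_\delta\le\Sigma<\infty$.

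For a distant tile with $t_Z>0$, choose $x\in Z$ with $[h]_\delta(x)\ge t_Z/2$. Let $Z'$ be a tile containing the point $y$ of (14). The segment passes through a chain of boundedly many tiles. Two successive tiles lie in a cube $Q$ of half-side $\delta/2$ centered on the segment, and $h\ge t_Z/2$ on $Q$. The Lebesgue $L^2$ norms of $g$ on the two tiles differ by at most $2(\int_Q(g-g_Q)^2)^{1/2}$. By (6),

$$t_Z\int_Zg^2\le8e^{-\theta L}\,t_{Z'}\int_{Z'}g^2+C_L\,\Gamma(Z^+),$$

where $Z^+$ is the $(2L+\sqrt d)$-neighborhood of $Z$.

Each $Z'$ is used by at most $CL^d$ tiles. So for large $L$ the first terms on the right sum to at most $\Sigma/2$, and the second terms to at most $C\mathcal E(g)$. The finitely many remaining tiles are controlled by (9). Hence $\Sigma\le C\mathcal E(g)$. □

For a reversible $\pi$-irreducible scan, (iii) is equivalent to geometric ergodicity [Roberts and Rosenthal (1997)]. So Theorem 11 also says exactly when such a sampler fails to be geometrically ergodic. By (2) and Lemma 2, every CLT obtained in this section persists if some of the Metropolis updates are replaced by Gibbs updates.

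**Examples.** Let $h=e^{-U}$ be tame, with $U$ locally Lipschitz, and let $L(x)$ be the Lipschitz constant of $U$ on $Q(x,1)$. Then $1/w\le C(1+L)$. If $|x|$ and $L(x)$ have all moments under $\pi$, Theorem 6 gives a CLT for every function with $2+\varepsilon$ moments. This holds for any blocks, any mixture of Gibbs and Metropolis updates, and any scan.

The condition holds for every polynomial $U$ tending to infinity. It also holds for a normal prior with any bounded positive tame likelihood such that $L(x)\le Ce^{C|x|}$. This includes Poisson regression, and feedforward networks with tanh or ReLU units and logistic responses. No convexity or unimodality is involved. For $U=x^2+x^2y^2+y^2$, Roberts and Tweedie (1996) showed that the full-dimensional Metropolis algorithm is not geometrically ergodic. It nevertheless has the CLT that Chan and Geyer deduce from geometric ergodicity.

The powers in (1) are attained by a ridge in the plane. Put $u=x_1+x_2$, $v=x_1-x_2$, $\rho=(1+u^2)^{1/2}$ and $\zeta=\rho^kv$, and let

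$$h\propto\rho^{k-\beta-1}e^{-\zeta^2},\qquad k\ge0,\ \beta>0.$$

Then $u$ has tail index $\beta$, and $\zeta$ is an independent normal variable. Take Metropolis increments uniform on $[-1,1]$ in each coordinate. Let $\nu=2$ for the two-variable Gibbs sampler, $\nu=3$ for variable-at-a-time Metropolis, and $\nu=1$ for full-dimensional Metropolis.

Differentiating $\log h$ gives $w\ge c\rho^{-k}(1+|\zeta|)^{-2}$. The Metropolis acceptance probabilities are at most $C\rho^{-k}(1+|\zeta|)$. Moves toward the ridge show that the full-dimensional one is at least $c\rho^{-k}(1+|\zeta|)^{-1}$. So in each case $K\le C\rho^{k\nu}(1+|\zeta|)^6$.

Let $g=\phi(u/R)$, where $\phi$ rises linearly from 0 to 1 on $[1,2]$ and is constant elsewhere. Then

$$\|g-\pi g\|_1\ge cR^{-\beta},\qquad\mathcal E(g)\le CR^{-\beta-2-k\nu}.$$

For single-variable updates, the second bound follows from (2) with $F=\phi(2x_i/R)$, where $x_i$ is the variable held fixed, because $|g-F|\le R^{-1}|v|1\{u\ge R-|v|\}$. For the full-dimensional update it follows directly from the acceptance bound.

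By (5), some bounded function has no CLT when $\beta<2+k\nu$. But for $s,s'\ge0$ the weight $(1+|x|^2)^sK^{s'}$ is integrable when $\beta>2s+k\nu s'$. Taking $k=0$ shows that a test with $s<1$ is false. Taking $k$ large shows the same for $s'<1$.

Tameness cannot be replaced by smoothness. On the line, put $\rho=(1+x^2)^{1/2}$ and $U=\rho\,[3+2\sin(10\log\rho)]$, and use uniform increments. Since $U$ is Lipschitz and $U\ge|x|$, both $|X_0|$ and $\tau$ have exponential moments, and $w$ is bounded away from zero. At the $n$th minimum of the sine, $U=\rho_n$. At the preceding maximum, $U>3\rho_n$. The indicator $g$ of the half-line beyond that maximum has $\|g-\pi g\|_1^2\ge ce^{-2\rho_n}$ and $\mathcal E(g)\le Ce^{-3\rho_n}$. By (5), some bounded function has no CLT.

**Conclusion.** For irreducible Metropolis samplers with a tame target and proposals of the kind considered here, the two strongest conclusions in Chan and Geyer's ranking are decided by the tails of $|X_0|$ and $\tau$. Invertibility of $I-T$ is equivalent to exponential moments. The CLT for all functions with $2+\varepsilon$ moments is equivalent to moments of all orders. Neither depends on the scan.

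For a single function, and for Gibbs samplers as well, the integral (1) can take the place of a drift condition. It is a sufficient condition only. The form involving $w$ is weak near discontinuities of $h$, where Theorems 7 and 8 are more suitable.

We have no necessary and sufficient moment condition for Gibbs samplers, and we have not tried to optimize the exponent $10d^2$ in Theorem 8. The constants in our inequalities are not explicit, so the theorems establish that the asymptotic variance is finite without giving a numerical bound on it.
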